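# Projectional Quantiles Determine Stable Factor Laws: A Lipschitz Cramér–Wold Theorem and a Polynomial-Time Estimator for $1<\alpha<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate method of simulated quantiles of Bernardi, Petrella and Stolfi (2017) fits a distribution by matching quantiles of its projections. Their choice of directions relies on elliptical structure. We develop the method for stable laws whose index $\alpha$ lies in a compact subset of $(1,2)$ and whose spectral measure consists of at most $K$ atoms.

We first compare such a law with *any* stable law whose index lies in the same range. Their total variation distance is at most a polynomial in $K$ times the largest Kolmogorov distance between their projections. No separation, minimum weight or conditioning is assumed.

For a nondegenerate law on $\mathbb R^m$ and a known bound $K$, we then construct a random design with at most $2mKN$ directions and a fixed number of quantile levels. Suppose that a fraction $\eta$ of the $n$ observations is corrupted. At any fixed confidence level, unpenalised quantile matching has total variation error of order $n^{-1/2}+\eta+N^{-\alpha}$, up to a polynomial in $K$. An estimator with this accuracy is computed in polynomial time by linear programming. No design chosen independently of the data improves the exponent of $N$. By contrast, approximating the log-density in the same class is NP-hard in the worst case.

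## 1 Introduction

Many statistical models are easy to simulate and have no usable likelihood. When moments are also unavailable, quantiles are natural statistics on which to base inference. McCulloch (1986) estimated univariate stable laws in this way, and Dominicy and Veredas (2013) extended the idea to the method of simulated quantiles. Bernardi, Petrella and Stolfi (2017) introduced its multivariate version (MMSQ), which matches quantiles of projections along finitely many directions. They added a penalty to deal with high dimension and applied the method to systemic risk.

The main difficulty is the choice of directions. Bernardi et al. address it for elliptical and certain skew-elliptical families, and their general theory assumes identification. For elliptical laws, $m(m+1)/2$ projections suffice in dimension $m$ (Fraiman et al., 2023). A general stable law, however, depends on a spectral measure on the sphere. The projection methods of McCulloch (2000) and Nolan et al. (2001) discretise that measure, and a grid of fixed mesh on the sphere has exponentially many points.

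Quantitative forms of the theorem of Cramér and Wold (1936) do not remove this obstacle. The general bounds of Bobkov and Götze (2025) have a Hölder exponent that decreases with the dimension. For stable laws, Nolan (2010) bounds the uniform distance between densities in terms of the projections. This does not give total variation bounds with polynomial dependence on the dimension.

This paper treats stable laws with finitely many spectral atoms. They are the linear combinations of independent stable factors, and they are dense among stable laws (Byczkowski et al., 1993). Throughout, the index lies in a compact subset of $(1,2)$. Our main result is
$$
d_{\rm TV}(P,P')\le CK^{\kappa}\sup_{H\text{ halfspace}}|P(H)-P'(H)|,
$$
where $P$ has at most $K$ atoms, the spectral measure of $P'$ is arbitrary, and $\kappa$ is an absolute constant.

Three features of the result matter for estimation.

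- The bound is linear, so quantile matching converges at rate $n^{-1/2}$ in total variation and responds linearly to contamination.
- The spectral measure of $P'$ is unrestricted, so no sparsity penalty is needed.
- The proof uses only $mK$ planes of directions. They can be arranged so that fitting an $m$-dimensional spectral measure becomes a linear program of polynomial size.

Related work uses other information or other models. Anderson et al. (2015) give efficient algorithms for heavy-tailed independent components with a square mixing matrix. Zhang et al. (2023) obtain minimax rates for the spectral measure of heavy-tailed factor models in fixed dimension, using extreme observations. Moitra and Valiant (2010) learn Gaussian mixtures from projections, with an unavoidable exponential dependence on the number of components. Kalavasis et al. (2026) obtain polynomial bounds without separation for certain non-Gaussian location mixtures. Doss et al. (2023) compare sliced and ordinary Wasserstein distances between two finitely supported measures.

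Several ingredients are classical. Counting $K+1$ projections goes back to Rényi (1952) and Heppes (1956). Nonnegative functions that vanish on a sparse support are a standard recovery tool (de Castro and Gamboa, 2012). The robustness argument is that of Donoho and Liu (1988), and the gluing of marginals is a special case of Vorob'ev (1962). The main additional step is an interpolation argument. In random projective coordinates, every test function with a Hölder gradient agrees to first order, on the atoms, with a sum of univariate splines. Projections control each spline with a constant that does not depend on the spacing of its knots.

Section 2 introduces the design and states the identification and estimation results. Section 3 gives the algorithm. Section 4 contains lower bounds on the number of directions and on the cost of the likelihood. Section 5 considers systemic risk, and Section 6 concludes. Proofs are in Appendix A.

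## 2 Quantile matching for multivariate stable laws

Fix an interval $I=[\alpha_0,\alpha_1]\subset(1,2)$. The letter $C$ denotes positive constants that depend only on $I$, and $\kappa$ denotes absolute constants. Both may change from line to line. The canonical basis of $\mathbb R^m$ is written $e_0,\dots,e_d$, where $d=m-1$.

### 2.1 Stable laws and projectional quantiles

**Definition 1.** Let $\alpha\in I$, let $\xi\in\mathbb R^m$, and let $\Gamma$ be a finite positive measure on $\mathbb S^{m-1}$. The law $S_\alpha(\Gamma,\xi)$ has characteristic function $\exp\{iu\cdot\xi+\psi(u)\}$, where
$$
\psi(u)=\int_{\mathbb S^{m-1}}\int_0^\infty\big(e^{iru\cdot\theta}-1-iru\cdot\theta\big)\,\alpha r^{-1-\alpha}\,dr\,\Gamma(d\theta).
$$
The class of these laws is $\mathcal S$. The subclass in which $\Gamma$ is supported on at most $K$ points is $\mathcal S_K$.

The class $\mathcal S$ contains every stable law with index in $I$ (Samorodnitsky and Taqqu, 1994). A model with $p$ independent $\alpha$-stable factors, with arbitrary loadings and skewness, belongs to $\mathcal S_{2p}$.

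Put $x_\pm=\max(\pm x,0)$ and
$$
c_\pm(u)=\int(u\cdot\theta)_\pm^\alpha\,\Gamma(d\theta),\qquad s(u)=c_+(u)+c_-(u).
$$
Then $\psi=\lambda_\alpha c_++\bar\lambda_\alpha c_-$, where $\lambda_\alpha=\int_0^\infty(e^{ir}-1-ir)\alpha r^{-1-\alpha}dr$ has negative real and imaginary parts. The projection $u\cdot Y$ is univariate stable with parameter
$$
\vartheta=(\alpha,\ c_+(u),\ c_-(u),\ u\cdot\xi).
$$
Its $\tau$-quantile is the projectional quantile $q_{\tau u}(P)$.

We write $d_{\rm TV}(P,P')$ for the supremum of $|P(A)-P'(A)|$ over Borel sets, and $d_H(P,P')$ for the supremum over halfspaces. Primed quantities refer to $P'$.

**Assumption 2.** The law $P\in\mathcal S_K$ on $\mathbb R^m$, $m\ge2$, has index $\alpha$ and is not supported on an affine hyperplane. The bound $K$ is known. The data are $n\ge2m$ independent draws from $P$, of which at most $\eta n$ are then replaced by arbitrary values.

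This assumption implies $m\le K$. The quantities $\alpha,\Gamma,\xi$ and $\eta$ are unknown.

### 2.2 How to choose the directions

**Definition 3.** Select $2m$ observations uniformly at random, pair them, and form the $m$ differences. Let $T$ be the inverse of the matrix with these columns, or the identity if that matrix is singular. Let $G$ be an independent $m\times m$ standard Gaussian matrix. The *working coordinates* are $X=GTY$. In these coordinates set
$$
\mathcal L=\{e_1\}\cup\{e_i+ke_1:\ 2\le i\le d,\ 0\le k\le K\},
$$
$$
\mathcal U_N=\Big\{\cos\Big(\frac{\pi k}{2N}\Big)e_0+\sin\Big(\frac{\pi k}{2N}\Big)\frac{\ell}{\|\ell\|}:\ \ell\in\mathcal L,\ 0\le k<2N\Big\}.
$$

The design has at most $2mKN$ directions and includes every $e_i$. The quantile levels are $\tau_j=j/(J+1)$ for $1\le j\le J$. The number $J$ is supplied by Lemma 11 and depends only on $I$.

Let $\hat q_{\tau u}$ be the sample quantile. With all quantiles taken in working coordinates, the matching criterion is
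$$
\mathcal Q(P')=\max_{u\in\mathcal U_N,\ j\le J}\big|q_{\tau_ju}(P')-\hat q_{\tau_ju}\big|.
$$
This is the MMSQ criterion with a maximum in place of the quadratic form and with exact model quantiles. Those quantiles are univariate and can be computed by quadrature.

### 2.3 Identification and finite-sample theory

**Theorem 4.** *In every dimension, for all $P\in\mathcal S_K$ and $P'\in\mathcal S$,*
$$
d_H(P,P')\le d_{\rm TV}(P,P')\le CK^\kappa\,d_H(P,P').
$$

*Proof.* See Appendix A.

**Remark 5.** Some power of $K$ is necessary. Take $m$ independent standard symmetric stable coordinates, so that $K=2m$, and multiply the vector by $1+m^{-1/2}$. The halfspace distance between the two laws is $O(m^{-1/2})$. Their total variation distance stays bounded away from zero, by the central limit theorem for the number of coordinates in $[-1,1]$.

The next theorem shows that the finite design retains this information.

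**Theorem 6.** *Let Assumption 2 hold and let $0<\delta<1$. With probability at least $1-\delta$, the following statements hold.*

*(i) Every $P'\in\mathcal S$ satisfies*
$$
d_{\rm TV}(P,P')\le C(K/\delta)^\kappa\big(\mathcal Q(P')+n^{-1/2}+\eta+N^{-\alpha}\big).
$$

*(ii) Every $\hat P\in\mathcal S$ with $\mathcal Q(\hat P)\le\inf_{\mathcal S}\mathcal Q+n^{-1/2}$ satisfies*
$$
d_{\rm TV}(P,\hat P)\le C(K/\delta)^\kappa\big(n^{-1/2}+\eta+N^{-\alpha}\big).\tag{1}
$$

*Proof.* See Appendix A.

The minimisation in (ii) runs over all spectral measures. The bound $K$ enters the procedure only through the design.

## 3 Handling the dimension

Each direction in $\mathcal U_N$ involves coordinates $0$ and $1$ and at most one other coordinate. The criterion therefore depends only on three-dimensional marginals that share the same two coordinates. Any consistent family of such marginals can be glued together, so there is no need for a grid on $\mathbb S^{m-1}$.

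### 3.1 Algorithm

Let $B=C(K/\delta)^\kappa$ be the number in Lemma 13. Let $\mathcal G$ be a grid of mesh $n^{-1/2}$ covering $[-B,B]$.

**Step 1: univariate fits.** For each $u\in\mathcal U_N$, minimise $\max_j|F_\vartheta(\hat q_{\tau_ju})-\tau_j|$, where $F_\vartheta$ is the univariate stable distribution function. The search runs over an $n^{-1/2}$-net of the parameters $\vartheta=(\alpha,c_+,c_-,\mu)$ with
$$
\alpha\in I,\quad c_\pm\ge0,\quad B^{-1}\le c_++c_-\le B,\quad|\mu-\hat q_{\tau_1u}|\le CB.
$$
This gives $\hat c_\pm(u)$. Take $\hat\alpha$ from the direction $e_0$, and take the coordinates of $\hat\xi$ from the directions $e_i$.

**Step 2: linear program.** For $\sigma=\pm1$, $t,y\in\mathcal G$ and $2\le i\le d$, introduce nonnegative variables $w(\sigma,t)$ and $w_i(\sigma,t,y)$ subject to
$$
\sum_yw_i(\sigma,t,y)=w(\sigma,t).
$$
For a direction $u=u_0e_0+u_1e_1+u_ie_i$, put
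$$
c^w_\pm(u)=\sum_{\sigma,t,y}w_i(\sigma,t,y)\,\big(\sigma(u_0+u_1t+u_iy)\big)_\pm^{\hat\alpha}.
$$
For $u\in\operatorname{span}(e_0,e_1)$, use the corresponding sum with $w(\sigma,t)$. Minimise $\max_{u,\pm}|c^w_\pm(u)-\hat c_\pm(u)|$.

**Step 3: gluing.** Fix $(\sigma,t)$. For each $i$, divide $[0,w(\sigma,t)]$ into consecutive intervals of lengths $w_i(\sigma,t,y)$, labelled by $y$. The common refinement has at most $d|\mathcal G|$ pieces, and each piece has labels $y_2,\dots,y_d$.

For a piece of length $v$, set $a=\sigma(1,t,y_2,\dots,y_d)$ and place mass $v\|a\|^{\hat\alpha}$ at $a/\|a\|$. Let $\hat\Gamma$ be the sum of these masses over all pieces and all $(\sigma,t)$. Return $S_{\hat\alpha}(\hat\Gamma,\hat\xi)$, mapped back by $(GT)^{-1}$.

**Theorem 7.** *Under Assumption 2, the algorithm returns a stable law that satisfies (1) with probability at least $1-\delta$. Its running time is polynomial in $n$, $N$, $K$ and $1/\delta$, when arithmetic on the observations has unit cost.*

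*Proof.* See Appendix A.

### 3.2 Tuning parameter selection

The choice $N=\lceil n^{1/(2\alpha_0)}\rceil$ makes the last term of (1) at most $n^{-1/2}$. The error is then $C(K/\delta)^\kappa(n^{-1/2}+\eta)$. The procedure needs no tail threshold, penalty parameter or knowledge of $\eta$.

## 4 Lower bounds

### 4.1 The number of directions

**Theorem 8.** *Let $m\ge2$, $\alpha\in I$ and $k,M\ge1$. Let $\mathcal U$ be a random set of at most $M$ unit vectors, chosen without reference to the unknown law. There are symmetric laws $P,P'\in\mathcal S_{2(m+k+1)}$ of index $\alpha$, with $1\le s,s'\le m+2$ on the unit sphere, such that*
$$
d_{\rm TV}(P,P')\ge C^{-1}k^{-1/2}(kM)^{-\alpha}.
$$
*Yet, with probability at least $1/2$,*
$$
|q_{\tau u}(P')-q_{\tau u}(P)|\le4^{-k}|q_{\tau u}(P)|\qquad\text{for all }u\in\mathcal U,\ \tau\in(0,1).
$$

*Proof.* See Appendix A.

Fix $m$ and take $k=\lceil\log_2M\rceil$. The two laws have $O(\log M)$ atoms, and their quantiles at fixed levels agree within $O(M^{-2})$. Their total variation distance is at least $M^{-\alpha}$, up to logarithms. Hence no data-independent design can replace $\alpha$ by a larger exponent in Theorem 6(i), when $\delta<1/2$.

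For well-conditioned laws such as these, the proof of Theorem 6 also works with $T$ equal to the identity. The exponent $\alpha$ is therefore attained by a data-independent design.

### 4.2 The cost of the likelihood

Bernardi et al. motivate their method by the difficulty of evaluating multivariate stable densities. In the worst case, this difficulty is already present in sparse factor models.

**Theorem 9.** *Fix $\alpha\in(1,2)$. There are constants $b$ and $R$ for which the following problem is NP-hard. The input is a zero-one matrix $A=[\,\mathrm{Id}_m\ \ E\,]$ with at most three nonzero entries per column and at most $b+1$ per row. Let $p$ be the density of $AZ$, where $Z$ has independent standard symmetric $\alpha$-stable coordinates. The task is to approximate $\log p(R,\dots,R)$ within additive error $m$.*

*Proof.* See Appendix A.

## 5 Application to systemic risk

Let $\Sigma=\sum_iY_i$ be the aggregate return. Bernardi et al. define the NetCoVaR of institution $j$ as the $\tau$-quantile of $\Sigma$, given that $Y_j$ is below its own $\tau$-quantile. This is a joint tail quantity, so it cannot be read from one projection. The total variation bound controls it for all institutions at once.

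**Corollary 10.** *Let $P$ be as in Assumption 2, and let $\hat P\in\mathcal S$ satisfy $d_{\rm TV}(P,\hat P)\le\varepsilon\le\tau/2$. Let $\hat v_j$ and $\hat z_j$ be the Value-at-Risk and NetCoVaR computed under $\hat P$. Then, for every $j$,*
$$
\big|P(\Sigma\le\hat z_j\mid Y_j\le\hat v_j)-\tau\big|\le4\varepsilon/\tau.
$$

*Proof.* The law $\hat P$ is nondegenerate because $\varepsilon<1$. Under $P$, the joint event has probability within $\varepsilon$ of $\tau^2$, and the conditioning event has probability within $\varepsilon$ of $\tau$. Divide the two. ∎

## 6 Conclusion

For stable laws with finitely many atoms and index in a compact subset of $(1,2)$, projectional quantiles determine the joint law in total variation with a loss that is polynomial in the number of atoms. An explicit design turns this into a robust root-$n$ estimator that runs in polynomial time.

The exponent $\kappa$ has not been optimised, and no claim is made about practical running times. The results do not cover $\alpha\le1$. They also do not cover a true law with continuous spectral measure, such as an elliptical law, although the competing law may have one.

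## Appendix A: Proofs of the main results

Throughout, $B\ge\max(2,K)$, and $a\lesssim b$ means $a\le CB^\kappa b$.

**Lemma 11.** *There are $J\ge3$ and $C$, depending only on $I$, with the following property. Let $F_\vartheta,F_{\vartheta'}$ be univariate stable distribution functions with indices in $I$, and let $B^{-1}\le c_++c_-\le B$. Suppose that $\zeta\le1/(CB)$ and that some points $x_1,\dots,x_J$ satisfy*
$$
|F_\vartheta(x_j)-\tau_j|\le\zeta,\qquad|F_{\vartheta'}(x_j)-\tau_j|\le\zeta.
$$
*Then $\|\vartheta-\vartheta'\|\lesssim\zeta$.*

*Proof.* First let $F_\vartheta$ have mean zero and $c_++c_-=1$. We claim that, for suitable $J$ and $C$, the condition $\zeta\le1/C$ implies $\|\vartheta-\vartheta'\|\le C\zeta$.

Otherwise there is a counterexample $(\vartheta_k,\vartheta_k')$ with $J=C=k$ for every $k\ge3$. The parameters $\vartheta_k$ lie in a compact set. The points with levels closest to $1/4$ and $3/4$ stay bounded and separated. Hence the mean of $F_{\vartheta'_k}$ is bounded, and its scale is bounded away from zero and infinity. Along a subsequence, $\vartheta_k\to\vartheta$, $\vartheta'_k\to\vartheta'$, and the normalised differences converge to a unit vector $v$.

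By Fourier inversion, $\vartheta\mapsto F_\vartheta$ is continuously differentiable in the supremum norm. Therefore
$$
\frac{F_{\vartheta_k}-F_{\vartheta'_k}}{\|\vartheta_k-\vartheta'_k\|}\longrightarrow f\quad\text{uniformly}.
$$
If $\vartheta\ne\vartheta'$, then $f$ is a nonzero multiple of $F_\vartheta-F_{\vartheta'}\ne0$. If $\vartheta=\vartheta'$, then $f=v\cdot\nabla F_\vartheta$. This is also nonzero. Indeed, for $z>0$ the parameter derivatives of the characteristic exponent are $iz$, $\lambda_\alpha z^\alpha$, $\bar\lambda_\alpha z^\alpha$ and a function with a nonzero $z^\alpha\log z$ term. These are linearly independent over $\mathbb R$.

At the points $x_j$, however, the quotient is at most $2/k$ in absolute value. These points become dense in $\mathbb R$, because $F_\vartheta$ is continuous and strictly increasing when $\alpha>1$. Thus $f=0$, a contradiction.

In general, centre both laws at the mean of $F_\vartheta$ and divide by $(c_++c_-)^{1/\alpha}$. Undoing this normalisation costs a power of $B$, since $|\alpha-\alpha'|\log B\le C$. ∎

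For $\theta\in\mathbb R^m$ write $\bar\theta=(\theta_1,\dots,\theta_d)$.

**Definition 12.** A law in $\mathcal S_K$ is *$B$-regular* if the following conditions hold.

- **(R1)** $B^{-1}\le s(u)\le B$ for every unit vector $u$.
- **(R2)** Every atom $\theta$ has $\theta_0\ne0$. The set $S$ of the points $\bar\theta/\theta_0$ lies in the ball of radius $B$.
- **(R3)** $\|y-y'\|\le B|y_i-y_i'|$ for all $y,y'\in S$ and $1\le i\le d$.

Condition (R3) allows atoms to be arbitrarily close to each other.

**Lemma 13.** *Let $P\in\mathcal S_K$ be nondegenerate, and build $T$ from independent draws from $P$. With probability at least $1-\delta/2$, the image of $P$ under $GT$ is $B$-regular with $B=C(K/\delta)^\kappa$.*

*Proof.* The image of $P$ under $T$ does not depend on the original linear coordinates. The function $s^{1/\alpha}$ is a norm, so by John's theorem we may assume
$$
m^{-1/2}\|u\|\le s(u)^{1/\alpha}\le\|u\|.
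$$
The expected sum of the absolute entries of $T^{-1}$ is then at most $Cm^2$.

The smallest singular value of $T^{-1}$ is at least $m^{-1/2}$ times the smallest distance from a column to the span of the others. Given the other columns, each such distance is the absolute value of a variable with density at most $C\sqrt m$. The same arguments apply to $G$. With probability at least $1-\delta/4$, the matrices $T$, $G$ and their inverses therefore have norm at most $C(m/\delta)^\kappa$. This gives (R1).

Condition on $T$, and let $g_0,\dots,g_d$ be the rows of $G$. For unit atoms $\theta,\theta'$ of the image of $P$ under $T$, put
$$
v=\frac{\theta}{g_0\cdot\theta}-\frac{\theta'}{g_0\cdot\theta'}.
$$
The corresponding points of $S$ differ by $(g_i\cdot v)_{i\ge1}$, and $v$ is independent of $g_1,\dots,g_d$. Gaussian small-ball bounds and a union bound show that, with probability at least $1-\delta/4$,
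$$
|g_0\cdot\theta|\ge\frac{\delta}{CK},\qquad|g_i\cdot v|\ge\frac{\delta\|v\|}{CmK^2}
$$
for all atoms, pairs and indices $i\ge1$. Together with the bound on $\|G\|$, these give (R2) and (R3). ∎

The next lemma is a dimension-explicit form of the usual smoothing by small jumps; compare Schilling et al. (2012).

**Lemma 14.** *Let $m\le B$, and let $\Gamma$ be any spectral measure with $s(u)\lesssim1$ and $1/s(u)\lesssim1$ on the unit sphere. Let $X\sim S_p(\Gamma,\xi)$ with $p\in I$. Then $d_{\rm TV}(X+v,X)\lesssim\|v\|$. If $\chi\in C_c^\infty$ and $|\chi|\le1$, the function $H(x)=\mathbb E\chi(X+x)$ satisfies*
$$
\|\nabla H\|_\infty+\|\nabla^2H\|_\infty\lesssim1.
$$

*Proof.* The total mass $\gamma$ of $\Gamma$ is at most $\sum_is(e_i)\lesssim1$. For unit $u$, Hölder's inequality gives
$$
\int(u\cdot\theta)^2d\Gamma\ge s(u)^{2/\alpha}\gamma^{1-2/\alpha}\ge\frac1{CB^\kappa}.
$$

Let $r_k=2^{-k}r_0$ for $k\ge0$, and let $V$ have density $2\sin^2(\pi x)$ on $[1,2]$. On the shell $r_k\le\|x\|<2r_k$, the Lévy measure dominates the measure with angular part $r_k^{-p}\Gamma/16$ and radius distributed as $r_kV$. Thus $X$ contains independent compound Poisson summands $r_k\sum_lV_{kl}\theta_{kl}$, up to centring.

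The matrix $M_k=\sum_l\theta_{kl}\theta_{kl}^\top$ satisfies
$$
\mathbb EM_k=\frac{r_k^{-p}}{16}\int\theta\theta^\top d\Gamma,\qquad\mathbb E\|M_k-\mathbb EM_k\|_F^2=\frac{r_k^{-p}\gamma}{16}.
$$
By Chebyshev's inequality we can choose $r_0$, with $1/r_0\lesssim1$, so that each event $M_k\succeq\mathrm{Id}$ has probability at least $3/4$. These events are independent. The first index $k^*$ at which one occurs therefore satisfies $\mathbb E2^{k^*}\le2$.

Condition on everything except the variables $V_{k^*l}$. With $a_l=\theta_{k^*l}^\top M_{k^*}^{-1}v$, we have $v=\sum_la_l\theta_{k^*l}$ and $\sum_la_l^2\le\|v\|^2$. Translating $X$ by $v$ amounts to translating each $V_{k^*l}$ by $a_l/r_{k^*}$.

The square root of the density of $V$ has a derivative of $L^2$ norm $\pi$. The Hellinger bound for product measures gives conditional total variation at most $\pi\|v\|/r_{k^*}$. Averaging proves the first assertion, and hence the bound on $\nabla H$. For $\nabla^2H$, write $X$ as the sum of two independent vectors with spectral measure $\Gamma/2$ and apply the gradient bound twice. ∎

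**Proposition 15.** *Let $P=S_\alpha(\Gamma,\xi)$ be $B$-regular with $m\ge2$, and let $P'=S_{\alpha'}(\Gamma',\xi')\in\mathcal S$. Suppose that*
$$
|\alpha-\alpha'|+\|\xi-\xi'\|+\max_{u\in\mathcal U_N,\pm}|c_\pm(u)-c'_\pm(u)|\le\zeta.
$$
*Then $d_{\rm TV}(P,P')\lesssim\varepsilon$, where $\varepsilon=\zeta+N^{-\alpha}$.*

*Proof.* We may assume $\varepsilon\le1/(CB^\kappa)$ for suitably large $C$ and $\kappa$, since otherwise the claim is trivial. Put $\Delta=\Gamma'-\Gamma$.

**Step 1: from the design to whole planes.** The mass of $\Gamma'$ is at most $\sum_is'(e_i)\lesssim1$, and likewise for $\Gamma$. Let $\tilde\psi$ be the exponent of $S_\alpha(\Gamma',0)$. Since $|x^\alpha-x^{\alpha'}|\le|\alpha-\alpha'|$ on $[0,1]$, we have $|\tilde\psi-\psi|\lesssim\zeta$ on $\pm\mathcal U_N$.

Along any unit circle, both exponents have $(\alpha-1)$-Hölder derivatives with constant $\lesssim1$. Linear interpolation between grid points thus has error $\lesssim N^{-\alpha}$. By homogeneity,
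$$
|\tilde\psi(u)-\psi(u)|\lesssim\varepsilon\|u\|^\alpha\qquad\text{for }u\in\operatorname{span}(e_0,\ell),\ \ell\in\mathcal L.\tag{2}
$$

**Step 2: planar test functions.** Fix $\ell\in\mathcal L$, $|z_0|\lesssim1$ and $0<h\lesssim1$. Define
$$
A\theta=(h\theta_0,\ \ell\cdot\theta-z_0\theta_0).
$$
Let $W$ be positively $\alpha$-homogeneous on $\mathbb R^2$ and smooth away from the origin. We claim that
$$
\Big|\int W(A\theta)\,\Delta(d\theta)\Big|\lesssim\varepsilon\|W\|_{C^4(\mathbb S^1)}.\tag{3}
$$

Choose a smooth $w$ supported in $[1,2]$ with $\int w(r)\,dr/r=1/\alpha$. Put $\Phi(x)=W(x)w(\|x\|)$, so that $W(x)=\int_0^\infty\Phi(rx)\alpha r^{-1-\alpha}dr$. Since $\Phi$ vanishes near the origin, Fourier inversion gives
$$
\Phi(x)=\int\check\Phi(v)(e^{iv\cdot x}-1-iv\cdot x)\,dv,\qquad|\check\Phi(v)|\le\frac{C\|W\|_{C^4}}{(1+\|v\|)^{4}}.
$$
By Fubini's theorem, the integral in (3) equals $\int\check\Phi(v)(\tilde\psi-\psi)(A^\top v)\,dv$. Now (2) and $\alpha\le\alpha_1<2$ prove the claim.

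We use two cases of (3). Write $z=\ell\cdot\theta/\theta_0$, and for compactly supported $g$ set
$$
\Delta^\pm_\ell(g)=\int(\theta_0)_\pm^\alpha\,g(z)\,\Delta(d\theta).
$$
Take $W(x)=(x_0)_\pm^\alpha\varphi(x_1/x_0)$, with $\varphi$ smooth and supported in $[-1,1]$. Then
$$
\Big|\Delta^\pm_\ell\Big(\varphi\Big(\frac{\cdot-z_0}h\Big)\Big)\Big|\lesssim\varepsilon h^{-\alpha}\|\varphi\|_{C^4}.\tag{4}
$$

Next fix a smooth even function $\omega$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. Define
$$
V_h(\theta)=|\ell\cdot\theta-z_0\theta_0|^\alpha\Big(1-\omega\Big(\frac{z-z_0}h\Big)\Big),
$$
extended continuously to $\theta_0=0$. Also put $V_0=|\ell\cdot\theta-z_0\theta_0|^\alpha$ and $V_\infty=0$. Then
$$
\Big|\int V_h\,d\Delta\Big|\lesssim\varepsilon.\tag{5}
$$
For $0<h\lesssim1$ this is (3) with $W(x)=|x_1|^\alpha(1-\omega(x_1/x_0))$. For $h=0$ it follows from the real part of (2).

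**Step 3: $\Gamma'$ concentrates near the lines through the atoms of $\Gamma$.** Put
$$
D(\theta)=\min_{y\in S}\|\bar\theta-\theta_0y\|,\qquad D_\ell(\theta)=\min_{y\in S}|\ell\cdot(\bar\theta-\theta_0y)|,
$$
where $\ell$ is viewed as a vector in $\mathbb R^d$. We prove that
$$
\int D^\alpha\,d\Gamma'\lesssim\varepsilon.\tag{6}
$$

Fix $\ell$ and let $Z=\{\ell\cdot y:y\in S\}$. For $z_0\in Z$, let $0=h_0<h_1<\dots<h_p$ be the distinct distances from $z_0$ to points of $Z$, and set $h_{p+1}=\infty$. A point $z\ne z_0$ whose nearest point in $Z$ is $z_0$ falls under one of two cases.

*(a) We have $2h_k\le|z-z_0|\le h_{k+1}/2$ for some $k\ge0$.* The function $V_{2h_k}-V_{h_{k+1}}$ is nonnegative everywhere and vanishes at every atom of $\Gamma$. On this range it equals $|\theta_0|^\alpha|z-z_0|^\alpha$.

*(b) We have $h_k/2<|z-z_0|<2h_k$ for some $1\le k\le p$.* Such points are at distance more than $h_k/2$ from $Z$. Cover them by a bounded number of intervals of radius $h_k/4$, centred at points $z'$ of the same kind. The functions
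$$
|\theta_0|^\alpha(2h_k)^\alpha\,\omega\big(2(z-z')/h_k\big)
$$
are nonnegative and vanish at every atom of $\Gamma$. Their sum is at least $|\theta_0|^\alpha|z-z_0|^\alpha$ at the points in question.

Sum these $O(K^2)$ functions over $z_0$ and $k$. The sum dominates $D_\ell^\alpha$ where $\theta_0\ne0$, and hence everywhere by continuity. Its $\Gamma$-integral is zero, and its $\Delta$-integral is $\lesssim\varepsilon$ by (4) and (5). Since $\Gamma'$ is positive, $\int D_\ell^\alpha\,d\Gamma'\lesssim\varepsilon$.

It remains to show $D\lesssim\max_\ell D_\ell$. By homogeneity and continuity, it suffices to take $\theta=(1,x)$. Put $\varrho=\max_\ell D_\ell(\theta)$, and choose $y^{(1)}\in S$ with $|x_1-y_1^{(1)}|\le\varrho$.

Let $i\ge2$. Two of the $K+1$ vectors $e_i+ke_1$ have the same minimiser $y^{(i)}\in S$ in the definition of $D_\ell$. Subtracting the two inequalities gives
$$
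|x_1-y_1^{(i)}|\le2\varrho,\qquad|x_i-y_i^{(i)}|\le(2K+1)\varrho.
$$
By (R3), $\|y^{(i)}-y^{(1)}\|\le3B\varrho$. Every coordinate of $x-y^{(1)}$ is therefore $\lesssim\varrho$, which proves (6).

**Step 4: splines with arbitrary knots.** Call a $C^1$ function $g$ *admissible* if:

- it has at most $K+2$ knots, all in $[-B-1,B+1]$, and vanishes outside their convex hull;
- on each interval $E$ between consecutive knots it is a polynomial of degree at most three, with $|g''|\lesssim|E|^{\alpha-2}$.

Integrating $g''$ shows that $\|g\|_\infty\lesssim1$ and that $g'$ is $(\alpha-1)$-Hölder with constant $\lesssim1$. We claim that
$$
|\Delta_\ell^\pm(g)|\lesssim\varepsilon.\tag{7}
$$
This estimate is in the spirit of the Bernstein inequalities for free-knot splines of Petrushev (1988).

Let $\rho$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders one to three. Write $\rho_h=h^{-1}\rho(\cdot/h)$. With uniform convergence,
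$$
g=g*\rho_1+\sum_{h=1/2,1/4,\dots}g_h,\qquad g_h=g*(\rho_h-\rho_{2h}).
$$
The first term contributes $\lesssim\varepsilon$, by (4) at scale $B+2$.

The function $g_h$ vanishes at distance more than $2h$ from the knots. Moreover, $\rho_h-\rho_{2h}=h^2(\tilde\rho_h)''$ for a fixed smooth $\tilde\rho$ supported in $[-2,2]$. Hence, for $0\le j\le4$,
$$
\|g_h^{(j)}\|_\infty\le Ch^{1-j}\sup_z\int_{z-2h}^{z+2h}|g''|\lesssim h^{\alpha-j}b_h,
$$
where
$$
b_h=\sum_E\min\Big\{\Big(\frac h{|E|}\Big)^{2-\alpha},\Big(\frac{|E|}h\Big)^{\alpha-1}\Big\}.
$$
A smooth partition of unity at scale $h$ splits $g_h$ into $O(K)$ functions to which (4) applies. Thus $|\Delta_\ell^\pm(g_h)|\lesssim\varepsilon b_h$.

For each $E$, the sum over dyadic $h$ consists of two convergent geometric series, because $1<\alpha<2$. So $\sum_hb_h\le CK$, whatever the spacing of the knots. This proves (7).

**Step 5: interpolation by sums of splines.** Let $F$ be positively $\alpha$-homogeneous and $C^1$ on $\mathbb R^m$, with
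$$
\|\nabla F(x)-\nabla F(x')\|\lesssim\|x-x'\|^{\alpha-1}.
$$
We claim that
$$
\Big|\int F\,d\Delta\Big|\lesssim\varepsilon.\tag{8}
$$

Fix a sign and put $f(y)=F(\pm(1,y))$. On $S$, both $f$ and its gradient are $\lesssim1$. By (R3), distinct points of $S$ have distinct $i$th coordinates for every $i$.

For $i\ge2$, let $g_i'$ interpolate linearly the values $\partial_if(y)$ at the knots $y_i$, $y\in S$. Let $g_i$ be its primitive that vanishes at the first knot. Join $g_i$ to zero, in a $C^1$ way, by cubic pieces on unit intervals at both ends. By (R3), consecutive values of $g_i'$ differ by $\lesssim|E|^{\alpha-1}$. Hence $g_i$ is admissible.

The function $\tilde f(y)=f(y)-\sum_{i\ge2}g_i(y_i)$ has an $(\alpha-1)$-Hölder gradient with constant $\lesssim1$. At points of $S$ that gradient is parallel to $e_1$. Taylor's formula and (R3) give, for $y,y'\in S$,
$$
|\tilde f(y')-\tilde f(y)-\partial_1\tilde f(y)(y_1'-y_1)|\lesssim|y_1'-y_1|^\alpha,
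$$
$$
|\partial_1\tilde f(y')-\partial_1\tilde f(y)|\lesssim|y_1'-y_1|^{\alpha-1}.
$$
Let $g_1$ be the cubic Hermite interpolant with values $\tilde f(y)$ and slopes $\partial_1\tilde f(y)$ at the knots $y_1$, joined to zero as before. The two inequalities show that $g_1$ is admissible.

The remainder $f-\sum_{i\ge1}g_i(y_i)$ vanishes on $S$ together with its gradient. Its absolute value is therefore $\lesssim\operatorname{dist}(y,S)^\alpha$ on all of $\mathbb R^d$. Carry out the construction for both signs. Homogeneity and continuity give
$$
\Big|F(\theta)-\sum_\pm\sum_{i=1}^d(\theta_0)_\pm^\alpha\,g_i^\pm(\theta_i/\theta_0)\Big|\lesssim D(\theta)^\alpha.
$$
Integrate against $\Delta$. The spline terms are controlled by (7) with $\ell=e_i$. The remainder vanishes $\Gamma$-almost everywhere and is controlled under $\Gamma'$ by (6). This proves (8).

**Step 6: total variation.** Apply (8) to $F(x)=|u\cdot x|^\alpha$. Since $\varepsilon$ is small, $\Gamma'$ satisfies the hypothesis of Lemma 14. So does $\Gamma_t=(1-t)\Gamma+t\Gamma'$ for $0\le t\le1$.

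Let $X_t\sim S_\alpha(\Gamma_t,0)$, let $\chi\in C_c^\infty$ with $|\chi|\le1$, and put $H_t(x)=\mathbb E\chi(X_t+x)$. Differentiating the Fourier representation of $\mathbb E\chi(X_t)$ gives
$$
\frac d{dt}\mathbb E\chi(X_t)=\int F_t\,d\Delta,
$$
where
$$
F_t(x)=\int_0^\infty\big(H_t(rx)-H_t(0)-rx\cdot\nabla H_t(0)\big)\alpha r^{-1-\alpha}dr.
$$
The function $F_t$ is positively $\alpha$-homogeneous. By Lemma 14,
$$
\|\nabla F_t(x)-\nabla F_t(x')\|\lesssim\int_0^\infty\min(1,r\|x-x'\|)\,r^{-\alpha}dr\lesssim\|x-x'\|^{\alpha-1}.
$$
So (8) applies. Integrating in $t$ and taking the supremum over $\chi$ yields
$$
d_{\rm TV}\big(S_\alpha(\Gamma,0),S_\alpha(\Gamma',0)\big)\lesssim\varepsilon.
$$

Now keep $\Gamma'$ fixed and move the index $p$ from $\alpha$ to $\alpha'$. The same differentiation bounds the derivative of the expectation by
$$
\lesssim\int_0^\infty\min(r,r^2)(1+|\log r|)\,r^{-1-p}dr\le C.
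$$
Changing the index therefore costs $\lesssim\zeta$. By Lemma 14, changing the location also costs $\lesssim\zeta$. ∎

**Proof of Theorem 4.** Only the second inequality needs proof, and we may assume $d_H(P,P')<1/2$.

If a projection is constant under $P$, then it has an atom at that constant under $P'$. A stable law with an atom is a point mass. Hence $P'$ is supported on the affine hull of $P$. Restricting to that hull, we may assume that $P$ is nondegenerate and $m\le K$. The case $m=0$ is trivial.

Both distances are affine invariant. By Lemma 13 we may thus assume that $P$ is $B$-regular with $B=CK^\kappa$. We may also assume $d_H(P,P')\le1/(CB^\kappa)$.

Apply Lemma 11 in every direction, taking the quantiles of $P$ as the points $x_j$. The hypothesis of Proposition 15 then holds for every $N$ with $\zeta\lesssim d_H(P,P')$. For $m\ge2$, let $N\to\infty$. For $m=1$, we have $\Gamma(\{\pm1\})=c_\pm(1)$, so (8) is immediate and Step 6 applies. ∎

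**Proof of Theorem 6.** The bounds are trivial if $\eta>\delta/(8m)$. Otherwise the $2m$ selected observations are all unaltered with probability at least $1-\delta/4$. Their indices are independent of the original sample, so Lemma 13 applies to the original draws with those indices.

Halfspaces have VC dimension $m+1$. The expected halfspace distance between $P$ and the uncorrupted empirical law is therefore at most $C\sqrt{m/n}$ (Vershynin, 2018, Theorem 8.3.23). Let $P_n$ be the observed empirical law. With probability at least $1-\delta$, the law $P$ is $B$-regular in working coordinates and
$$
\eta_n:=d_H(P_n,P)\le C\delta^{-1}\sqrt{m/n}+\eta.\tag{9}
$$
We work on this event.

The distribution function $F_u$ of $u\cdot X$ is continuous, so $|F_u(\hat q_{\tau_ju})-\tau_j|\le\eta_n$. Its density is $\lesssim1$ by (R1). The points $x_j=q_{\tau_ju}(P')$ thus satisfy
$$
|F_u(x_j)-\tau_j|\lesssim\mathcal Q(P')+\eta_n.
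$$
Unless (i) is trivial, this error is small. Then $x_1\ne x_J$, so the projection of $P'$ is nondegenerate and its distribution function equals $\tau_j$ at $x_j$. Lemma 11 verifies the hypothesis of Proposition 15 with $\zeta\lesssim\mathcal Q(P')+\eta_n$. This proves (i).

For (ii), we may assume $\eta_n\le\tau_1/2$. By compactness and positivity, standardised stable densities with index in $I$ are uniformly bounded below between their quantiles of levels $\tau_1/2$ and $1-\tau_1/2$. Hence $\mathcal Q(P)\lesssim\eta_n$. It follows that $\mathcal Q(\hat P)\lesssim\eta_n+n^{-1/2}$, and (i) gives (1). ∎

**Proof of Theorem 7.** Work on the same event, and put $\zeta=\eta_n+n^{-1/2}$. We may assume $\zeta\le1/(CB^\kappa)$.

The true parameter of each projection lies in the search region of Step 1. On that region, Fourier inversion shows that $\vartheta\mapsto F_\vartheta$ is Lipschitz in the supremum norm with constant $\lesssim1$. The best point of the net thus has discrepancy $\lesssim\zeta$. By Lemma 11, the errors of $\hat\alpha$, $\hat\xi$ and all $\hat c_\pm(u)$ are $\lesssim\zeta$.

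Write each true atom as $\theta=|\theta_0|\sigma(1,y)$, and give the vector $\sigma(1,y)$ the weight $|\theta_0|^\alpha\Gamma(\{\theta\})$. These weighted vectors reproduce $c_\pm$, and their weights sum to $s(e_0)\le B$. Round each coordinate of $y$ to $\mathcal G$, and replace $\alpha$ by $\hat\alpha$. By (R2), every $c_\pm(u)$ changes by $\lesssim\zeta$. The marginals of the rounded measure are feasible for the linear program, so its optimum is $\lesssim\zeta$.

Step 3 preserves all the marginals $w_i$. The returned law therefore has the parameters $c^w_\pm(u)$ on $\mathcal U_N$. Proposition 15 and (9) give (1).

The nets, the linear program and the output have polynomial size. It suffices to compute the univariate distribution functions and the coefficients of the program to inverse polynomial accuracy, which takes polynomial time. ∎

**Proof of Theorem 8.** Put $h=1/(12kM)$. For $z_0\in[0,1]$ and $|j|\le k$, define
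$$
a_j=e_0+(z_0+jh)e_1,\qquad w_j=4^{-k}\binom{2k}{k+j}.
$$
Let $P$ be the symmetric law with
$$
s(u)=\sum_i|u_i|^\alpha+\sum_{j\text{ even}}w_j|u\cdot a_j|^\alpha.
$$
Define $P'$ in the same way with odd $j$. Each of the two sets of weights sums to $1/2$, which gives the stated bounds on $s$ and $s'$.

If $u_1=0$, then $s(u)=s'(u)$. Otherwise
$$
s(u)-s'(u)=|u_1|^\alpha f(-u_0/u_1-z_0),\qquad f(x)=\sum_j(-1)^jw_j|jh-x|^\alpha.
$$

Up to sign, $4^kf(x)$ is a finite difference of order $2k$ and step $h$. For $|x|\ge3kh$, the mean value theorem gives
$$
|f(x)|\le4^{-k}h^{2k}(2k)!\,(2kh)^{\alpha-2k}\le4^{-k}.
$$
If $z_0$ is uniform on $[0,1]$, the expected number of $u\in\mathcal U$ with $|u_0/u_1+z_0|<3kh$ is at most $6khM=1/2$. For some fixed $z_0$, there is therefore no such direction with probability at least $1/2$. Since $s\ge1$ on the unit sphere and quantiles are proportional to $s^{1/\alpha}$, the quantile bound follows.

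For the lower bound, use the identities
$$
\sum_j(-1)^jw_je^{ijt}=\sin^{2k}(t/2),\qquad|x|^\alpha=C_\alpha\int_0^\infty(1-\cos xt)\,t^{-1-\alpha}dt.
$$
They give
$$
|f(0)|=C_\alpha h^\alpha\int_0^\infty\sin^{2k}(t/2)\,t^{-1-\alpha}dt\ge C^{-1}h^\alpha k^{-1/2},
$$
by restricting the integral to $|t-\pi|\le k^{-1/2}$.

Along $u=e_1-z_0e_0$, the values $s(u)$ and $s'(u)$ lie in $[1,3]$ and differ by $|f(0)|$. The two projected distribution functions therefore differ at the point $1$ by at least $|f(0)|/C$. ∎

**Proof of Theorem 9.** We use the following result of Petrank (1994). There are constants $b$ and $\gamma>0$ such that, for three-dimensional matching instances with $3q$ elements, each in at most $b$ triples, it is NP-hard to distinguish two cases:

- there are $q$ disjoint triples;
- every family of disjoint triples has size at most $(1-\gamma)q$.

Let $E$ be the incidence matrix of the instance, with $m=3q$. The link between exact covers and sparse solutions is that of Natarajan (1995). Constants in this proof may depend on $\alpha$ and $b$.

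The univariate density $f$ is comparable to $(1+|z|)^{-1-\alpha}$, and
$$
p(R\mathbf 1)=\int\prod_if\big(R-(Ez)_i\big)\prod_jf(z_j)\,dz.
$$
In the first case, restrict $z_j$ to $[R,R+1]$ on a perfect matching and to $[0,1]$ elsewhere. For $R\ge1$ this gives
$$
p(R\mathbf 1)\ge C^{-m}R^{-(1+\alpha)q}.
$$

In the second case, consider any solution of $Ax=R\mathbf 1$. The columns with $|x_j|\ge R/(b+1)$ cover all elements. Take a minimal subcover $\mathcal J$, of size $q+r$, containing $t$ unit columns.

The total excess multiplicity of this cover is $3r-2t$. At most $6r-4t$ of its columns therefore contain an element that is covered more than once. Removing these columns and the unit columns leaves at least $q-5r$ disjoint triples. Hence $r\ge\gamma q/5$.

By minimality, each column of $\mathcal J$ has an element covered by no other column of $\mathcal J$. Choose one such element per column, and add the unit columns of all remaining elements. The resulting square submatrix of $A$ has determinant $\pm1$. We may thus parametrise the solutions by the coordinates outside this submatrix, with Jacobian one.

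The region where $|x_j|\ge R/(b+1)$ for all $j\in\mathcal J$ then contributes at most $C^mR^{-(1+\alpha)|\mathcal J|}$ to the density. There are at most $C^m$ possible sets $\mathcal J$, so
$$
p(R\mathbf 1)\le C^mR^{-(1+\alpha)(1+\gamma/5)q}.
$$
For a sufficiently large constant $R$, the logarithms of the two bounds differ by more than $3m$. An approximation within $m$ distinguishes the two cases. ∎
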